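# The Cost of Clock Jitter in Compressing Sampled Cyclostationary Gaussian Pulses: A Diophantine Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion function (RDF) of a sampled cyclostationary Gaussian process depends on whether the ratio $\alpha$ of the sampling interval to the period is rational. We ask what remains of this dependence when the sampling phase performs a Gaussian random walk with a small step $\sigma$ and the variance of the source has sharp edges. The samples are assumed independent given the clock, and the variance is bounded away from zero. For a trapezoidal variance with rise time $r\ge0$, we determine the excess of the RDF over its asynchronous value up to constant factors, uniformly in $\alpha$, $r$ and small $\sigma$. For any piecewise Lipschitz variance with a jump that reaches above the reverse waterfilling level, the excess is of order
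$$\min_{q\ge1}\Big\{\sigma\sqrt q+\|q\alpha\|\log\Big(2+\frac{\sigma^2}{\|q\alpha\|^3}\Big)\Big\},$$
where $\|\cdot\|$ is the distance to the nearest integer. As $\sigma\to0$, this is of order $\sigma\sqrt q$ for a fraction with denominator $q$, and it is of order $\sigma^{2/3}$ precisely when $\alpha$ is badly approximable. For an irrational $\alpha$ with irrationality exponent $\mu$, its exponent in $\sigma$ has lower limit $2/3$ and upper limit $(2\mu-2)/(2\mu-1)$. The same expression gives the order of the entropy rate of the standard model of a ring-oscillator random number generator at low jitter.

## I. Introduction

Signals that are switched on and off by a clock, such as time-slotted transmissions, have a periodic variance and are modelled as cyclostationary processes [2]. A device that records such a signal samples it with a second clock and then compresses the samples. The required rate depends on how the two clocks are related.

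When the two periods are commensurate (*synchronous sampling*), the samples are cyclostationary, and their rate-distortion function (RDF) follows from the work of Kipnis, Goldsmith and Eldar [3]. Abakasanga, Shlezinger and Dabora [1] treated incommensurate periods (*asynchronous sampling*) for independent samples at low distortion. Tan, Dabora and Poor [4], [5] extended the analysis to samples with memory. The examples in [1] use a nearly rectangular variance, for which the RDF changes abruptly at sampling ratios with small denominators.

Both [1] and [4] name clock jitter as a cause of asynchronous sampling, but their models use a perfect clock. The timing error of a free-running oscillator accumulates like a random walk [6]. The sampling phase then visits the whole period at every nominal ratio, so one might expect the arithmetic of the ratio to become irrelevant. However, the decoder no longer knows which samples fall inside the pulse, and the code must convey this. *How much rate does this take for the pulses of [1], and does the answer still depend on the arithmetic?*

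In this work we answer the question up to constant factors, for small jitter and samples that are independent given the clock. Theorem 2 gives a single formula for trapezoidal pulses, uniform in the ratio $\alpha$, the jitter $\sigma$ and the rise time $r$. Theorem 3 extends the case $r=0$ to piecewise Lipschitz variances with a jump that reaches above the water level. For these sources the jitter makes the dependence on $\alpha$ finer. A perfect clock gives the same RDF at all irrational ratios, whereas the small-jitter behavior of the RDF determines the irrationality exponent of $\alpha$ (Corollary 1). The main tool is a two-sided multiscale estimate of the information that the samples carry about the clock (Theorem 1).

Several earlier results are related. Gray [7] bounded the cost of an unknown state by a mutual information, and Wang and Gündüz [8] showed that this bound is tight for finite Gaussian mixtures at low distortion. Our task is to evaluate such an information rate. Its asymptotics are known for Markov chains with rare transitions [9], [10], and information rates of Wiener phase noise channels are studied in [11]. These models do not contain a rotation that carries the samples across an edge.

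The closest model comes from hardware random number generators, where a square wave with a Wiener phase is sampled without noise [12], [13]. These works give a large-jitter expansion, frequency-independent estimates and numerical algorithms for the entropy. See also [14] for the entropy of randomly perturbed maps. To our knowledge, the small-jitter order of this entropy rate as a function of the frequency ratio was not known. We obtain it in Corollary 2.

Section II collects background. Section III states the model and the auxiliary results. Section IV contains the main results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Background

### A. Notations

Logarithms are natural. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $\mathcal D=\{1,2,4,\dots\}$. The vector $(S_1,\dots,S_n)$ is denoted by $S^n$. Entropy and differential entropy are denoted by $H$ and $h$.

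The positive constants $c,C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Unless stated otherwise, constants do not depend on $\alpha$ or $\sigma$.

### B. Rational Approximation

Put $\delta_q=\|q\alpha\|$. The number $\alpha$ is *badly approximable* if $\inf_{q\ge1}q\delta_q>0$. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $t$ for which $\delta_q\le q^{1-t}$ infinitely often. Almost every $\alpha$ has $\mu=2$.

We use two classical facts [15]. First, for every $N\ge1$ there is a reduced fraction $k/q$ with $q\le N$ and $|q\alpha-k|\le1/N$. Second, if $Q$ is the denominator of a continued fraction convergent of $\alpha$, then $\delta_q\ge1/(2Q)$ for $1\le q<Q$.

### C. The Rate-Distortion Function

For a stationary ergodic source with finite variance, the operational RDF under mean squared error is [16, Sec. 9.8]
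$$R(D)=\lim_{n\to\infty}\frac1n\inf\big\{I(S^n;\hat S^n):\ \mathbb E|S^n-\hat S^n|^2\le nD\big\}.\tag{1}$$

**Definition 1.** A *profile* is a 1-periodic, right-continuous function $v:\mathbb R\to[v_-,v_+]\subset(0,\infty)$ that has finitely many jumps per period and is Lipschitz between them.

Let $\bar v=\int_0^1v$. For $0<D<\bar v$, define the water level $\theta$ and the *asynchronous RDF* by
$$D=\int_0^1(v(x)\wedge\theta)\,dx,\qquad R_{\rm as}(D)=\frac12\int_0^1\log\frac{v(x)\vee\theta}{\theta}\,dx.\tag{2}$$
For continuous $v$, irrational $\alpha$ and $D<\min v$, this is the RDF found in [1]. Indeed, the approximating synchronous RDFs of [1] are Riemann sums for the second integral, with mesh tending to zero.

## III. Problem Formulation and Auxiliary Results

### A. Source Model

We measure time in periods of the source, whose variance is a profile $v$. The nominal sampling interval is $\alpha$, which in the notation of [1] is $T_{\rm s}/T_{\rm ps}=1/(p+\epsilon)$. The sampling instants and the samples are
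$$\Phi_i=\Phi_0+i\alpha+\sigma B(i),\qquad S_i=\sqrt{v(\Phi_i)}\,Z_i.\tag{3}$$
Here $\sigma>0$, $\Phi_0$ is uniform on $[0,1)$, $B$ is a standard Brownian motion, the $Z_i$ are standard normal, and all of these are independent. The encoder and the decoder know $v,\alpha,\sigma$ but do not observe $\Phi$.

In [1] the samples are independent because the sampling interval exceeds the correlation length. Under Gaussian jitter, an interval violates this condition with probability exponentially small in $\sigma^{-2}$. We take the conditional independence in (3) as the definition of the model.

The Markov chain $\Phi_i\bmod1$ is stationary and has a transition density bounded away from zero. Hence $S$ is stationary and ergodic, and its RDF $R_{\alpha,\sigma}(D)$ is given by (1). Our object is the *excess rate*
$$\Delta=\Delta(\alpha,\sigma,D)=R_{\alpha,\sigma}(D)-R_{\rm as}(D).$$

**Definition 2.** A *pulse* with levels $0<v_0<v_1$ and rise time $r\ge0$ is a profile whose period consists of a plateau at $v_0$, a linear rise of duration $r$, a plateau at $v_1$, and a linear fall of duration $r$. For $r=0$ the two edges are jumps.

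### B. The Timing Information Rate

For a profile $v$, define
$$\mathcal I[v]=\lim_{n\to\infty}\frac1nI(\Phi;S^n).$$
The limit exists because $h(S^n)$ is subadditive and $h(S^n|\Phi)$ is linear in $n$.

**Lemma 1.** *For every profile and every $0<D<\bar v$,*
$$\mathcal I[v\vee\theta]\le\Delta\le\mathcal I[v].$$

*Proof.* See Appendix A. The upper bound is Gray's inequality [7]. The lower bound is a variant of the Shannon lower bound. ∎

### C. A Multiscale Series

Let $\omega(x,s)$ be the oscillation (supremum minus infimum) of $v$ on $[x-s,x+s]$. Put $s_m=\sigma\sqrt m$ and
$$e_m(x,s)=\sum_{j=1}^m\omega(x+j\alpha,s)^2,\qquad P(m,s)=\int_0^1\big(1\wedge e_m(x,s)\big)\,dx,$$
$$W[v]=\sum_{m\in\mathcal D}\frac{P(m,s_m)}{m}.$$
The quantity $P(m,s_m)$ measures how well $m$ samples can detect the timing error that accumulates while they are taken.

**Theorem 1.** *There are constants $c,C$, depending only on $v_-$ and $v_+$, such that the following hold for all $\alpha$ and all $\sigma>0$.*

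*(a) For every profile, $\mathcal I[v]\le C\,W[v]$.*

*(b) If $v$ is monotone on every closed interval of length $\ell$, then $\mathcal I[v]\ge c\,W[v]-C\sigma^2/\ell^2$.*

*Proof.* See Appendix B. ∎

## IV. Rate-Distortion Characterization under Clock Jitter

### A. Main Result

For $q\ge1$, define
$$G_q=\sigma\sqrt q+\delta_q\log\Big(2+\frac{\sigma^2}{\delta_q^2(\delta_q+r)}\Big),$$
where the second term is zero if $\delta_q=0$. Define also
$$G_0=\frac{\sigma}{\sqrt{r+\sigma^{2/3}}},\qquad G(\alpha,\sigma,r)=\min_{q\ge0}G_q.\tag{4}$$

**Theorem 2.** *Fix $0<v_0<v_1$ and $\lambda>0$. There are $c,C,\sigma_0>0$, depending only on these three numbers, with the following property. Let $v$ be a pulse with levels $v_0,v_1$, rise time $r\ge0$, and both plateaus of length at least $\lambda$. Then for all $\alpha\in\mathbb R$, $0<\sigma\le\sigma_0$ and $0<D\le(1-\lambda)\bar v$,*
$$c\,G(\alpha,\sigma,r)\le R_{\alpha,\sigma}(D)-R_{\rm as}(D)\le C\,G(\alpha,\sigma,r).$$

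**Theorem 3.** *Let $v$ be a profile, let $0<D<\bar v$, and suppose that $v\vee\theta$ has at least one jump. Then $\Delta\asymp G(\alpha,\sigma,0)$ for all $\alpha$ and $0<\sigma\le\sigma_0$. The constants and $\sigma_0$ depend only on $v$ and $D$.*

*Proof.* Both theorems are proved in Appendix C, in three steps. Lemma 1 and Theorem 1 reduce the problem to estimating $W$. Each term of $W$ is then evaluated by counting the points of the lattice $\{(j,j\alpha-k)\}$ in a rectangle. Finally, we show that for a given $\sigma$ at most one fraction $k/q$ can lower these terms by more than a constant factor. This allows the sum over scales to be exchanged with the minimum over $q$. ∎

We may assume $\sigma_0\le1/4$.

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold for $\sigma\le\sigma_0$.*

*(a) Let $k/q$ be any reduced fraction with $q\le\sigma^{-2/3}$ and $\delta=|q\alpha-k|\le\sigma^{2/3}$. Such a fraction always exists, and*
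$$\Delta\asymp\sigma\sqrt q+\delta\log\big(2+\sigma^2/\delta^3\big).$$
*In particular, if $\alpha=k/q$ and $\sigma\le q^{-3/2}$, then $\Delta\asymp\sigma\sqrt q$.*

*(b) For every $\alpha$, $\Delta\lesssim\sigma^{2/3}$. Moreover, $\liminf_{\sigma\to0}\sigma^{-2/3}\Delta>0$ if and only if $\alpha$ is badly approximable.*

*(c) If $\alpha$ is irrational with irrationality exponent $\mu$, then*
$$\liminf_{\sigma\to0}\frac{\log\Delta}{\log\sigma}=\frac23,\qquad\limsup_{\sigma\to0}\frac{\log\Delta}{\log\sigma}=\frac{2\mu-2}{2\mu-1},$$
*where the last value is $1$ if $\mu=\infty$. In particular, $\Delta=\sigma^{2/3+o(1)}$ for almost every $\alpha$.*

**Corollary 2.** *Fix $0<\beta<1$. Let $X_i=1$ if $\Phi_i\bmod1\in[0,\beta)$, and $X_i=0$ otherwise. Then for all $\alpha$ and $0<\sigma\le\sigma_0(\beta)$,*
$$\lim_{n\to\infty}\frac1nH(X^n)\asymp G(\alpha,\sigma,0),$$
*with constants depending only on $\beta$. Corollary 1 holds with this entropy rate in place of $\Delta$.*

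*Proof.* Both corollaries are proved in Appendix D. ∎

By Corollary 1(a), the term $G_0$ can be omitted from (4) when $r=0$. This gives the formula in the abstract.

### B. Discussion and Relationship with Earlier Work

The terms of (4) have the following informal meaning when $r=0$.

- If the nominal phases are evenly spread, then $m$ samples locate an edge to within $1/m$, while the clock drifts by $\sigma\sqrt m$. These agree at $m=\sigma^{-2/3}$, so about one new bit is needed every $\sigma^{-2/3}$ samples.
- If $\alpha=k/q$, the samples form a comb with $q$ teeth. A tooth lies within $\sigma\sqrt q$ of an edge for a fraction $\sigma q^{3/2}$ of the time, and it then produces about one bit per $q$ samples. This gives $\sigma\sqrt q$.
- A detuning $\delta$ drags the teeth across the edges at rate $\delta$. The logarithm pays for describing each crossing time.

For the pulses of [1], Theorem 2 shows that $R_{\alpha,\sigma}(D)\to R_{\rm as}(D)$ as $\sigma\to0$, uniformly in $\alpha$ and from above. The rate savings of synchronous sampling therefore disappear under any small accumulating jitter. Here the blocklength tends to infinity first. Fractions with small denominators keep an advantage, because they make the clock cheaper to describe.

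The process in Corollary 2 is the generator model of [13, Def. 1]. Designers already choose frequency ratios so that some samples fall within the jitter of an edge [17]. Corollary 2 identifies the ratios that attain the largest order of entropy, $\sigma^{2/3}$, at all small jitter levels: they are exactly the badly approximable ones. For comparison, the frequency-independent estimate in [13, Eq. (17)] has order $\sigma\log(1/\sigma)$. As $\sigma\to0$, it is too small by a power of $\sigma$ at almost every ratio, and it exceeds the entropy rate at each rational ratio.

## V. Numerical Examples

The pulse used in [1, Sec. V] has $v_0=0.2$, $v_1=5$ and $r=0.01$. For an upper plateau of length $0.75$ and $D=0.18$, formula (2) gives $1.851$ bits per sample, in agreement with the value $1.85$ observed there.

The table lists $G/\sigma$ at $\sigma=10^{-6}$ for this pulse and for a rectangular one. The entries describe $\Delta/\sigma$ only up to the constants of Theorem 2.

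| $1/\alpha$ | $2.5$ | $2.50001$ | $2.51$ | $(3+\sqrt5)/2$ |
|---|---|---|---|---|
| $r=0.01$ | 2.24 | 9.95 | 9.95 | 9.95 |
| $r=0$ | 2.24 | 62.9 | 15.8 | 100 |

A positive rise time hides all denominators $q\ge1/r$, since for them $G_q\ge G_0$. For example, the denominator $251$ in the third column is visible only in the second row.

The logarithm in (4) cannot be removed. For $r=0$ and $\alpha=2/5+\sigma$, Corollary 1(a) gives $\Delta\asymp\sigma\log(1/\sigma)$, whereas $\alpha=2/5$ gives $\Delta\asymp\sigma$.

## VI. Conclusions

For conditionally independent samples and small Gaussian random-walk jitter, we determined the order of the excess rate of a pulsed cyclostationary Gaussian source at every sampling ratio. When the variance has a jump that reaches above the water level, this order lies between $\sigma$ and $\sigma^{2/3}$ and is governed by one rational approximation of the ratio. We have not identified the leading constants, and those given by our proofs are far from optimal. Sources with memory are not covered.

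## Appendix A: Proof of Lemma 1

We drop the superscript $n$.

*Upper bound.* Given $\Phi$, pass each $S_i$ independently through the optimal Gaussian test channel with distortion $v(\Phi_i)\wedge\theta$. Since $\Phi_i\bmod1$ is uniform, the mean distortion is $D$. Moreover,
$$I(S;\hat S)\le I(S;\Phi)+I(S;\hat S|\Phi)=I(S;\Phi)+nR_{\rm as}(D).$$

*Lower bound.* Let $\mathbb E|S-\hat S|^2\le nD$. Let $g$ be the density obtained by convolving the law of $\hat S$ with $\mathcal N(0,\theta\mathsf I_n)$. Apply the Donsker–Varadhan inequality, conditionally on $S$, to the function $-|S-\hat S|^2/(2\theta)$. This gives
$$I(S;\hat S)\ge-\frac{nD}{2\theta}-\frac n2\log(2\pi\theta)-\mathbb E\log g(S).$$

Put $\tilde S_i=S_i+\sqrt{(\theta-v(\Phi_i))\vee0}\;Z_i'$, with new independent standard normal variables $Z'_i$. Then $\tilde S$ is the source with profile $v\vee\theta$. Also $\mathbb E[\tilde S|S]=S$ and $\mathbb E|\tilde S|^2-\mathbb E|S|^2=n(\theta-D)$.

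The function $\log g(y)+|y|^2/(2\theta)$ is the logarithm of a Laplace transform, so it is convex. It has at most quadratic growth. Jensen's inequality and the nonnegativity of divergence give
$$\mathbb E\log g(S)\le\mathbb E\log g(\tilde S)+\frac{n(\theta-D)}{2\theta}\le-h(\tilde S)+\frac{n(\theta-D)}{2\theta}.$$
Hence
$$I(S;\hat S)\ge h(\tilde S)-\frac n2\log(2\pi e\theta)=I(\Phi;\tilde S)+nR_{\rm as}(D).$$
Divide both bounds by $n$ and use (1). ∎

## Appendix B: Proof of Theorem 1

Let $n\in\mathcal D$. A *block* is a set $b=\{a+1,\dots,a+m\}\subset\{1,\dots,n\}$ with $m\in\mathcal D$ and $m\mid a$. There are $n/m$ blocks of length $m$.

### A. The Upper Bound

We describe the clock on an adaptively refined tree, as in tree-based encoding of functions [18].

An interval of radius $ks$, with $k$ a positive integer, is a union of $k$ adjacent closed intervals of radius $s$. Its squared oscillation is at most $k$ times the sum of their squared oscillations. Therefore
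$$P(m,ks)\le k^2P(m,s).\tag{5}$$

Give the block $b$ the label $(A_b,K_b)$, where
$$A_b=\lfloor\Phi_a/s_m\rfloor,\qquad K_b=\Big\lceil m^{-1/2}\max_{0\le j\le m}|B(a+j)-B(a)|\Big\rceil.$$
The variable $K_b$ is at least $1$ almost surely, is independent of $\Phi_a$, and has Gaussian tails uniformly in $b$. With $x_b=s_mA_b$, we have
$$|\Phi_{a+j}-x_b-j\alpha|\le(K_b+1)s_m,\qquad0\le j\le m.\tag{6}$$
Let $e(b)=e_m(x_b,(K_b+1)s_m)$, which is determined by the label. Then $e(b)\le e_m(\Phi_a,(K_b+2)s_m)$. Conditioning on $K_b$ and using (5), we obtain
$$\mathbb E\big[K_b\,(1\wedge e(b))\big]\le\mathbb E\big[K_b(K_b+2)^2\big]P(m,s_m)\le CP(m,s_m).\tag{7}$$

Reveal the label of the root $\{1,\dots,n\}$. Whenever a revealed block has $m>1$ and $e(b)\ge1$, split it and reveal the labels of its two halves. Call the revealed blocks that are not split *leaves*, and let $\mathcal T$ be the whole record.

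Suppose that the label of $b$ is known, and let $b'$ be a half of $b$. Then $K_{b'}\le3K_b$, and by (6) there are at most $8K_b$ possible values of $A_{b'}$. A split therefore adds at most $2\log(24K_b^2)\le CK_b$ to the entropy. The entropy of the root label is $O(1)$ as $n\to\infty$. The chain rule and (7) give
$$H(\mathcal T)\le O(1)+C\sum_b\mathbb E\big[K_b\mathbf 1\{e(b)\ge1\}\big]\le O(1)+CnW[v].\tag{8}$$

For $i=a+j$ in a leaf $b$, put $\hat v_i=v(x_b+j\alpha)$. This is a function of $\mathcal T$. A leaf has $e(b)<1$ or $m=1$, so (6) gives
$$\sum_{i\in b}(v(\Phi_i)-\hat v_i)^2\le e(b)\le(1\vee v_+^2)\,(1\wedge e(b)).\tag{9}$$
The divergence of $\mathcal N(0,y)$ from $\mathcal N(0,y')$ is at most $(y-y')^2/(2yy')$. We bound $I(\Phi;S^n|\mathcal T)$ by the mean divergence of the law of $S^n$ given $\Phi$ from $\bigotimes_i\mathcal N(0,\hat v_i)$. By (9) and (7),
$$I(\Phi;S^n|\mathcal T)\le C\sum_b\mathbb E[1\wedge e(b)]\le CnW[v].$$
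Since $I(\Phi;S^n)\le H(\mathcal T)+I(\Phi;S^n|\mathcal T)$, part (a) follows.

### B. The Lower Bound

**Step 1: separating the scales.** We use Lévy's midpoint construction of Brownian motion [19, Ch. 1]. Let $\mathcal F_m=(\Phi_0,\Phi_m,\Phi_{2m},\dots,\Phi_n)$. Passing from $\mathcal F_m$ to $\mathcal F_{m/2}$ reveals one variable
$$\xi_b=\frac{2B(a+m/2)-B(a)-B(a+m)}{\sqrt m}$$
for each block $b$ of length $m$. These variables are independent standard normals and are independent of $\mathcal F_m$. Hence
$$I(\mathcal F_{m/2};S^n|\mathcal F_m)\ge\sum_{|b|=m}I\big(\xi_b;(S_i)_{i\in b}\,\big|\,\mathcal F_m\big)=\frac nm\,\iota_m,$$
where $\iota_m=I(\xi;S^m|\Phi_0,\Phi_m)$ and $\xi$ is the variable of the first block. The chain rule over $m$ gives, for every profile,
$$\mathcal I[v]\ge\sum_{m\in\mathcal D,\ m\ge2}\frac{\iota_m}{m}.\tag{10}$$

**Step 2: a monotone statistic.** Fix $m\ge2$ in $\mathcal D$ with $s=s_m\le\ell/2$. For $0\le j\le m$, write
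$$\Phi_j=x_j+Y_j(\xi),\qquad x_j=\Phi_0+j\alpha,\qquad Y_j(\xi)=s\Big(\frac jm\eta+\frac{j\wedge(m-j)}m\,\xi+\rho_j\Big).$$
Here $\eta=B(m)/\sqrt m$, and $\rho$ consists of samples of two Brownian bridges, each of duration $1/2$. The variables $\Phi_0,\eta,\xi,\rho$ are independent. The maximum $\rho^*=\max_j|\rho_j|$ satisfies $\Pr(\rho^*>t)\le4e^{-4t^2}$.

Conditioning on $(\Phi_0,\Phi_m)$ is the same as conditioning on $(\Phi_0,\eta)$. Fix their values, with $|\eta|\le1$. Let $\mathcal J$ be the set of the $m/2$ integers in $(m/4,3m/4]$, and put
$$d_j=v(x_j+s)-v(x_j-s),\qquad\mathcal E=\sum_{j\in\mathcal J}d_j^2=\sum_{j\in\mathcal J}\omega(x_j,s)^2.$$
The last equality holds by monotonicity. We may assume $\mathcal E>0$, since (12) below is trivial otherwise.

For $y\in\mathbb R^{\mathcal J}$, let $\bar y_j$ be $y_j$ clipped to $[-\ell/2,\ell/2]$, and define
$$T(y)=\sum_{j\in\mathcal J}d_j\,v(x_j+\bar y_j)\,Z_j^2.$$
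The profile is monotone on $[x_j-\ell/2,x_j+\ell/2]$, and $d_j$ is zero or has the sign of its direction. Thus $T$ is nondecreasing in every coordinate of $y$.

Let $T^\pm=T(\pm s,\dots,\pm s)$. The difference $T^+-T^-=\sum_jd_j^2Z_j^2$ has mean $\mathcal E$ and second moment at most $3\mathcal E^2$. By the Paley–Zygmund inequality, it is at least $\mathcal E/2$ with probability at least $1/12$. Also $\operatorname{Var}T^-\le2v_+^2\mathcal E$, so $|T^--\mathbb ET^-|\le7v_+\sqrt{\mathcal E}$ with probability at least $23/24$. Both events therefore occur with probability at least $1/24$. For the increasing function $\varphi(t)=\tanh\big((t-\mathbb ET^-)/\sqrt{\mathcal E}\big)$, we conclude that
$$\mathbb E[\varphi(T^+)-\varphi(T^-)]\ge c\,(1\wedge\sqrt{\mathcal E}).\tag{11}$$

**Step 3: information about the midpoint.** If $\xi\ge12$ and $\rho^*\le1$, then $Y_j(\xi)\ge s$ and $Y_j(-\xi)\le-s$ for all $j\in\mathcal J$. By the symmetry of $\xi$, the monotonicity of $T$, and (11),
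$$\begin{aligned}\mathbb E\big[\operatorname{sgn}(\xi)\,\varphi(T(Y(\xi)))\big]&=\mathbb E\Big[\mathbf 1\{\xi>0\}\big(\varphi(T(Y(\xi)))-\varphi(T(Y(-\xi)))\big)\Big]\\&\ge\Pr(\xi\ge12)\Pr(\rho^*\le1)\,\mathbb E[\varphi(T^+)-\varphi(T^-)]\\&\ge c\,(1\wedge\sqrt{\mathcal E}).\end{aligned}$$

The observable statistic $\sum_{j\in\mathcal J}d_jS_j^2$ equals $T(Y(\xi))$ unless $\max_j|Y_j(\xi)|>\ell/2$. By Markov's inequality, this exception has probability at most $Cs^2/\ell^2$. So the function $\operatorname{sgn}(\xi)\,\varphi(\sum_jd_jS_j^2)$ has mean at least $c(1\wedge\sqrt{\mathcal E})-Cs^2/\ell^2$ under the joint law of $(\xi,S^m)$. It is bounded by $1$ in absolute value and has mean zero under the product of the marginals. Pinsker's inequality gives, for the fixed values of $(\Phi_0,\eta)$,
$$I(\xi;S^m)\ge c\,(1\wedge\mathcal E)-Cs^4/\ell^4.\tag{12}$$

**Step 4: summation.** Average (12) over $\Phi_0$ and over $|\eta|\le1$. This gives
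$$\iota_m\ge cP(m/2,s_m)-C\frac{s_m^4}{\ell^4}\ge cP(m/2,s_{m/2})-C\frac{\sigma^4m^2}{\ell^4}.$$
Insert this into (10) for $2\le m\le\ell^2/(4\sigma^2)$. The error terms sum to at most $C\sigma^2/\ell^2$. Since $P\le1$, so do the omitted terms of $W[v]$. This proves part (b). ∎

## Appendix C: Proofs of Theorems 2 and 3

In Subsections A and B we assume $0<\sigma<1/2$ and $0\le r<1/2$, and all constants are absolute. For real $m>0$, put
$$w_m=s_m+r,\qquad f(m)=\frac{s_m^2}{w_m},\qquad g_q(m)=\frac{qw_m}{m}=\frac{q\sigma^2}{f(m)},\qquad\psi(m)=\frac1m\wedge f(m),$$
$$u(m)=\psi(m)\wedge\min_{q\ge1}\big(g_q(m)+\delta_q\big).$$
For $m\in\mathcal D$ and $\kappa\in\{1/2,1\}$, put
$$N_m(x,t)=\#\{1\le j\le m:\|x+j\alpha\|\le t\},\qquad V_\kappa(m)=\frac1m\int_0^1\Big(1\wedge\frac{s_m^2}{w_m^2}N_m(x,\kappa w_m)\Big)dx.$$

### A. A Single Scale

**Lemma C.1.** *For $m\in\mathcal D$, we have $V_1(m)\lesssim u(m)$. If $s_m<1/2$, then $V_{1/2}(m)\gtrsim u(m)$.*

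*Proof.* Write $w=w_m$. Since $\int_0^1N_m(x,w)\,dx\le2mw$, we have $V_1(m)\le2\psi(m)$.

Now fix $q$. If a residue class modulo $q$ contains $k\ge1$ of the indices $1,\dots,m$, then the corresponding points $j\alpha$ lie in an arc of length $(k-1)\delta_q$. The support of $N_m(\cdot,w)$ therefore has measure at most $2qw+m\delta_q$. Hence $V_1(m)\le2g_q(m)+\delta_q$, which proves the upper bound.

For the lower bound, note that $w<1$. Let $M$ be the number of points of the unimodular lattice $\{(j,j\alpha-k):j,k\in\mathbb Z\}$ in $[0,m)\times[-w,w]$. Subtracting the smallest counted index from each counted index shows that $N_m(x,w/2)\le M$. Also $\int_0^1N_m(x,w/2)\,dx=mw$. Therefore
$$V_{1/2}(m)\ge\frac wM\wedge f(m).$$
There are three cases.

1. If $M=1$, then $w/M=w\ge f(m)$.
2. Suppose that the $M$ points are not collinear. Their convex hull splits into at least $M-2\ge M/3$ lattice triangles, each of area at least $1/2$. The rectangle has area $2mw$, so $w/M\ge1/(12m)$.
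3. Suppose that $M\ge2$ and the points are collinear. They include the origin, and $w<1$. They are therefore nonnegative integer multiples of one lattice vector $(q,q\alpha-k)$ with $q\ge1$. It follows that $(M-1)q\le m$ and $(M-1)\delta_q\le w$. Hence $g_q(m)+\delta_q\le2w/(M-1)\le4w/M$.

In each case $V_{1/2}(m)\gtrsim u(m)$. ∎

### B. Summing over Scales

**Lemma C.2.** *Let $U=\sum_mu(m)$, summed over all $m=2^i$ with $i\in\mathbb Z$. Then $U\asymp G(\alpha,\sigma,r)$.*

*Proof.* All sums in this proof run over the same set of $m$. The function $f$ increases from $0$ to $\infty$, and
$$\sqrt2\le f(2m)/f(m)\le2.\tag{13}$$
Let $m_*$ solve $f(m_*)=1/m_*$, and put $w_*=w_{m_*}$. Then $\sigma^2m_*^2=w_*=\sigma\sqrt{m_*}+r$. Thus $m_*\asymp\sigma^{-2/3}\vee(\sqrt r/\sigma)$, and
$$\max\psi=\frac1{m_*}=\frac\sigma{\sqrt{w_*}}\asymp G_0,\qquad m_*w_*=\frac{w_*^2}{s_{m_*}^2}\ge1.\tag{14}$$
By (13) and $fg_q=q\sigma^2$, summing geometric series gives
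$$\sum_m\psi(m)\asymp G_0,\qquad\sum_m\big(f(m)\wedge g_q(m)\big)\asymp\sigma\sqrt q.\tag{15}$$

Let $L(\delta)=\sum_m(\psi(m)\wedge\delta)$. For $0<\delta\le1/m_*$, let $m_\delta$ solve $f(m_\delta)=\delta$. The number $s=s_{m_\delta}$ satisfies $s^2=\delta(s+r)$, so $m_\delta\asymp\delta(\delta+r)/\sigma^2$. The function $\psi$ is at least $\delta$ exactly on $[m_\delta,1/\delta]$, and it decays geometrically outside this interval. Hence
$$L(\delta)\asymp\delta\log\Big(2+\frac{\sigma^2}{\delta^2(\delta+r)}\Big),\qquad0\le\delta\le1/m_*,\tag{16}$$
where both sides vanish at $\delta=0$. The upper bound in (16) also holds for $\delta>1/m_*$, because then $L(\delta)\lesssim G_0\lesssim\delta$.

*Upper bound.* We have $u\le\psi$, and $u\le(f\wedge g_q)+(\psi\wedge\delta_q)$ for each $q\ge1$. By (15) and (16), $U\lesssim G_q$ for all $q\ge0$.

*Lower bound.* Call an integer pair $(q,k)$ with $q\ge1$ *resonant* if
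$$g_q(m)+|q\alpha-k|\le\psi(m)/2\quad\text{for some }m>0.$$
Such a pair satisfies
$$|q\alpha-k|\le\frac1{2m_*},\qquad q\le\frac12\Big(\frac1{w_m}\wedge\frac{f(m)^2}{\sigma^2}\Big)\le\frac1{2w_*}.\tag{17}$$
The last step holds because $1/w_m$ decreases, $f(m)^2/\sigma^2$ increases, and the two agree at $m_*$. By (14) and (17), any two resonant pairs satisfy
$$|qk'-q'k|\le q|q'\alpha-k'|+q'|q\alpha-k|\le\frac1{2m_*w_*}<1.$$
They are therefore proportional, even if they are resonant at different scales.

If no pair is resonant, then $u\ge\psi/2$, and so $U\gtrsim G_0$.

Otherwise, all resonant pairs are positive multiples of one coprime pair $(q,k)$, which is itself resonant. It follows that
$$u(m)\ge\tfrac12\big(\psi(m)\wedge(g_q(m)+\delta_q)\big)\quad\text{for all }m.\tag{18}$$
In particular $U\ge L(\delta_q)/2$, and (16) applies to $\delta_q$ by (17).

Next, (14) and (17) give $\sigma\sqrt q\le1/m_*$. The solution $m_1$ of $f(m_1)=\sigma\sqrt q$ thus satisfies $m_1\le m_*$, so that $\psi(m_1)=g_q(m_1)=\sigma\sqrt q$. Applying (18) at a power of two within a factor $2$ of $m_1$ gives $U\gtrsim\sigma\sqrt q$. Together, the two bounds give $U\gtrsim G_q\ge G$. ∎

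The terms of $U$ with $m<1$ sum to at most $Cf(1)$. Moreover $f(1)=u(1)$, since $f(1)\le1$ and $f(1)\le w_1\le g_q(1)$. The terms with $s_m\ge1/2$ sum to at most $8\sigma^2$. Lemmas C.1 and C.2 therefore give the first two of the estimates
$$\sum_{m\in\mathcal D}V_1(m)\le CG,\qquad\sum_{m\in\mathcal D}V_{1/2}(m)\ge cG-C\sigma^2,\qquad G\ge\sigma/2,\tag{19}$$
and the third is immediate from (4).

### C. Proof of Theorem 2

Let $t_1,t_2$ be the midpoints of the two edges. Put $J=v_1-v_0$ and $w=s+r$. The oscillation $\omega(x,s)$ vanishes unless $\|x-t_i\|\le w$ for some $i$, and it is at most $J(1\wedge2s/r)\le3Js/w$.

Suppose that $\|x-t_1\|\le w/2$. If $r>0$, then $[x-s,x+s]$ covers a part of that edge of length at least $r\wedge(s/2)$. If $r=0$, it contains the jump in its interior. In both cases $\omega(x,s)\ge Js/(2w)$. Thus
$$V_{1/2}(m)\lesssim\frac{P(m,s_m)}m\lesssim V_1(m).$$

The pulse is monotone on every closed interval of length $\lambda/2$. Theorem 1 and (19) give $\mathcal I[v]\asymp G(\alpha,\sigma,r)$ for $\sigma\le\sigma_0$. The constants and $\sigma_0$ depend only on $\lambda$, on positive upper and lower bounds for the levels, and on a positive lower bound for $J$.

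It remains to treat $v\vee\theta$. We have $v_1-\theta\ge\bar v-D\ge\lambda v_0$. Hence $v\vee\theta$ is a pulse with levels in $[v_0,v_1]$, height at least $J\wedge\lambda v_0$, plateaus of length at least $\lambda$, and rise time $r'\le r$. Since $G$ is nonincreasing in $r$,
$$\mathcal I[v\vee\theta]\gtrsim G(\alpha,\sigma,r')\ge G(\alpha,\sigma,r).$$
Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

Set $r=0$. Both $v$ and $v\vee\theta$ are profiles with a jump. By Lemma 1, it suffices to prove that $\mathcal I[v]\asymp G$ for small $\sigma$ whenever $v$ is a profile with jumps at $t_1,\dots,t_K$, where $K\ge1$. Constants may now depend on $v$.

*Upper bound.* We have $\omega(x,s)\le Cs+C\sum_i\mathbf 1\{\|x-t_i\|\le s\}$. By Theorem 1(a) and (19),
$$\mathcal I[v]\lesssim\sum_{m\in\mathcal D}\Big(\frac1m\wedge\sigma^2m\Big)+\sum_{m\in\mathcal D}V_1(m)\lesssim\sigma+G\lesssim G.$$
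For a profile $z$ without jumps the second sum is absent, so $\mathcal I[z]\lesssim\sigma$.

*Lower bound.* Choose a periodic function $\tilde v$ that has the same jumps as $v$ and is otherwise locally constant, except on one linear ramp. The ramp lies away from the jumps and cancels their sum. Add a constant to $\tilde v$ so that $z=\tilde v-v\ge1$. Then $z$ is a profile without jumps.

The profile $\tilde v$ is monotone on all sufficiently short intervals. Its oscillation on $[x-s,x+s]$ is bounded below by a constant when $\|x-t_1\|\le s/2$. Theorem 1(b) and (19) give $\mathcal I[\tilde v]\ge cG-C\sigma^2$.

Take sources with profiles $v$ and $z$ that share the clock $\Phi$ and are independent given it. Their sum is the source with profile $\tilde v$. Data processing and conditional independence give $\mathcal I[\tilde v]\le\mathcal I[v]+\mathcal I[z]$. Therefore
$$\mathcal I[v]\ge cG-C\sigma.\tag{20}$$

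Finally, (10) gives $\mathcal I[v]\ge\frac12I(\Phi_1;S_1|\Phi_0,\Phi_2)$. Given $(\Phi_0,\Phi_2)$, the variable $\Phi_1$ is normal with variance $\sigma^2/2$. Its mean $y$ is uniformly distributed modulo $1$, so the event $\|y-t_1\|\le\sigma$ has probability $2\sigma$.

On this event, $\Phi_1$ falls on each side of the nearby jump with probability at least $c$. As $\sigma\to0$, the laws of $S_1$ given the two sides converge in total variation, uniformly in such $y$, to the distinct laws $\mathcal N(0,v(t_1\pm))$. By Pinsker's inequality, the conditional information on this event is at least $c$ for small $\sigma$. Hence $\mathcal I[v]\gtrsim\sigma$. Together with (20), this gives $G\lesssim\mathcal I[v]+\sigma\lesssim\mathcal I[v]$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

Here $r=0$, so $G_0=\sigma^{2/3}$. By Theorem 3, it suffices to prove Corollary 1 for $G$. In parts (b) and (c), constants may depend on $\alpha$ and on the exponent $\nu$ below.

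**Corollary 1(a).** The fraction exists by the first fact in Section II-B. Since $\sigma^{2/3}<1/2$, we have $\delta=\delta_q$. Let $\chi(t)=t\log(2+t^{-3})$ and $\chi(0)=0$. Then
$$G_q=\sigma\sqrt q+\sigma^{2/3}\chi(\delta_q\sigma^{-2/3}).$$
The function $\chi$ is continuous, positive for $t>0$, and increasing near $0$ and near $\infty$. Hence $\chi(t)\le C\chi(t')$ whenever $t\le t'$. In particular, $G_q\lesssim\sigma^{2/3}$ for the given fraction.

Let $q'\ge1$, and let $k'$ be an integer nearest to $q'\alpha$. If $k'/q'=k/q$, then $q'\ge q$ and $\delta_{q'}\ge\delta$, so $G_{q'}\gtrsim G_q$. Otherwise $1\le q\delta_{q'}+q'\delta$. This forces $\delta_{q'}\ge\sigma^{2/3}/2$ or $q'\ge\sigma^{-2/3}/2$, and so $G_{q'}\gtrsim\sigma^{2/3}\gtrsim G_q$. Thus $G\asymp G_q$.

**Corollary 1(b).** The upper bound is $G\le G_0$. The weighted inequality of arithmetic and geometric means gives, for $\nu>0$ and $q\ge1$,
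$$G_q\ge(\log2)(\sigma\sqrt q+\delta_q)\ge(\log2)\big(\sigma^{2\nu}q^\nu\delta_q\big)^{1/(2\nu+1)}.\tag{21}$$
Taking $\nu=1$ shows that $G\gtrsim\sigma^{2/3}$ when $\alpha$ is badly approximable.

For rational $\alpha$, part (a) gives $\sigma^{-2/3}G\to0$. If $\alpha$ is irrational and $y=q\delta_q\to0$ along a sequence of $q$, take $\sigma=\delta_q/\sqrt q$. Then $\sigma\to0$ and
$$\sigma^{-2/3}G_q=y^{1/3}\big(1+\log(2+1/y)\big)\to0.$$

**Corollary 1(c).** Let $\sigma=Q^{-3/2}$, where $Q$ is the denominator of a convergent of $\alpha$. For $q\ge Q$ we have $\sigma\sqrt q\ge1/Q$, and for $q<Q$ we have $\delta_q\ge1/(2Q)$. So $G\asymp\sigma^{2/3}$ along this sequence. Since $G\le\sigma^{2/3}$ always, the lower limit is $2/3$.

If $\nu>\mu-1$, then $\inf_qq^\nu\delta_q>0$ and $\nu>1$. By (21), $G\gtrsim\sigma^{2\nu/(2\nu+1)}$. If $\mu=\infty$, we use $G\ge\sigma/2$ instead.

If $0<\nu<\mu-1$, then $\delta_q\le q^{-\nu}$ for infinitely many $q$. For these $q$, take $\sigma=q^{-\nu-1/2}$. Then
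$$G\le G_q\lesssim q^{-\nu}\log q=\sigma^{2\nu/(2\nu+1)-o(1)}.$$
Letting $\nu\to\mu-1$ gives the upper limit. ∎

**Corollary 2.** Let $v$ equal $2$ on $[0,\beta)$ and $1$ on $[\beta,1)$, so that $v(\Phi_i)=1+X_i$. Data processing gives $H(X^n)\ge I(\Phi;S^n)$. By Appendix C, the entropy rate is therefore at least $cG$.

For the upper bound, use the record $\mathcal T$ of Appendix B. Now $e(b)$ is an integer. On a leaf with $e(b)=0$, (9) shows that $\mathcal T$ determines every $X_i$. Every other leaf has length one, and by (7) the expected number of such leaves is at most $CnP(1,\sigma)$. With (8), this gives
$$H(X^n)\le H(\mathcal T)+CnP(1,\sigma)\le O(1)+CnW[v].$$
Finally, $W[v]\lesssim G$ by Appendix C. The proof of Corollary 1 used only the form of $G$, so it applies to the entropy rate as well. ∎

## References

[1] E. Abakasanga, N. Shlezinger, and R. Dabora, "The rate distortion function of asynchronously sampled memoryless cyclostationary Gaussian processes," arXiv:2003.00262, 2020.

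[2] W. A. Gardner, A. Napolitano, and L. Paura, "Cyclostationarity: Half a century of research," *Signal Processing*, vol. 86, no. 4, pp. 639–697, 2006.

[3] A. Kipnis, A. J. Goldsmith, and Y. C. Eldar, "The distortion rate function of cyclostationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, pp. 3810–3824, 2018.

[4] Z. Tan, R. Dabora, and H. V. Poor, "On the rate-distortion function for sampled cyclostationary Gaussian processes with memory: Extended version with proofs," arXiv:2405.11405, 2024.

[5] Z. Tan, R. Dabora, and H. V. Poor, "The rate-distortion function for sampled cyclostationary Gaussian processes with memory and with bounded processing delay: Extended version with proofs," arXiv:2507.00656, 2025.

[6] A. Demir, A. Mehrotra, and J. Roychowdhury, "Phase noise in oscillators: A unifying theory and numerical methods for characterization," *IEEE Trans. Circuits Syst. I*, vol. 47, no. 5, 2000.

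[7] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[8] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[9] M. S. Pinsker, V. V. Prelov, and E. C. van der Meulen, "Information rate in memoryless channels for a slowly varying Markov signal," *Probl. Inf. Transm.*, vol. 36, no. 3, pp. 220–229, 2000.

[10] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," in *Entropy of Hidden Markov Processes and Connections to Dynamical Systems*. Cambridge Univ. Press, 2011.

[11] H. Ghozlan and G. Kramer, "Models and information rates for Wiener phase noise channels," arXiv:1503.03130, 2015.

[12] M. Baudet, D. Lubicz, J. Micolod, and A. Tassiaux, "On the security of oscillator-based random number generators," *J. Cryptology*, vol. 24, no. 2, pp. 398–425, 2011.

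[13] M.-J. O. Saarinen, "On entropy and bit patterns of ring oscillator jitter," arXiv:2102.02196, 2021.

[14] A. Ostruszka, P. Pakoński, W. Słomczyński, and K. Życzkowski, "Dynamical entropy for systems with stochastic perturbation," arXiv:chao-dyn/9905041, 1999.

[15] A. Ya. Khinchin, *Continued Fractions*. Univ. of Chicago Press, 1964.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[17] V. Fischer and M. Drutarovský, "True random number generator embedded in reconfigurable hardware," in *Proc. CHES*, 2002.

[18] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, "Tree approximation and optimal encoding," *Appl. Comput. Harmon. Anal.*, vol. 11, no. 2, 2001.

[19] P. Mörters and Y. Peres, *Brownian Motion*. Cambridge Univ. Press, 2010.
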